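# On the Complexity of Distributionally Robust Lossy Source Coding with a Perception Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how far the computation of robust compression rates over a Kullback–Leibler (KL) sphere extends from the rate-distortion function to the rate-distortion-perception function (RDPF). The source and the reconstruction share a finite alphabet of $n$ vectors, whose dimension is part of the input. Under squared error and a positive distortion level, the optimal asymptotic rate can be computed to inverse-polynomial accuracy in polynomial time when the perception constraint is absent or requires perfect realism. We prove that the problem is hard at all levels in between. Fix any positive radius and any intermediate perception level, measured by total variation, by the KL divergence of the source from the reconstruction, or by the squared Wasserstein distance. Then the rate is NP-hard to approximate within any constant factor, or within $c\log n$ bits for some $c>0$, even for a uniform nominal source. Finally, for total variation and general distortion matrices, we prove the same additive hardness for the min-max robust RDPF of Serra, Stavrou and Kountouris.

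## I. Introduction

A distributionally robust source code must meet its fidelity constraints for every source in a given class, a problem that goes back to Sakrison [2]. Serra, Stavrou and Kountouris [1] extended it to general per-letter constraints, obtaining in particular a robust version of the RDPF of [3], [4]; see also the overview [5]. For one distortion constraint and a KL-sphere of sources, they derived optimality conditions and an algorithm for the max-min form of the problem. Their algorithm does not cover perception constraints.

Each of the two ingredients is manageable alone. For a known source, the RDPF is a convex program. Without a perception constraint, the worst-case rate over a KL-sphere is the inverse of Marton's exponent. That problem is non-convex, as Ahlswede's example shows [6], but Jitsumatsu [7] reduced it to convex problems and a search over two scalars; see also [8].

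The closest earlier evidence of hardness known to us is the identity
$$\log\alpha(G)=\max_\mu\ \min I(X;Y)$$
for the independence number of a graph, where $X,Y\sim\mu$ must be equal or adjacent ([9]; see [10, Sec. VII]). It implies hardness under perfect realism when both the source and the distortion matrix are unrestricted. We know of no earlier hardness result for the robust RDPF under squared error, or on a sphere of fixed radius.

In this paper, we locate the boundary of tractability for squared error. We first show that the robust rate remains tractable under perfect realism (Theorem 1), using a concavity result of Feydy et al. [11]. Our main result is that relaxing perfect realism by any fixed amount, short of removing the constraint, makes the rate inapproximable (Theorem 2). This holds for every fixed positive radius and for the three perception measures named above. Hence, unless $\mathsf P=\mathsf{NP}$, no polynomial-time extension of the algorithm of [1] solves these problems, even approximately. We then prove a hardness result for the min-max function of [1] (Theorem 3).

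### A. Notation

Logarithms are in base 2, $h_b$ is the binary entropy, and $\mathbf 1_x$ is the point mass at $x$. We write $\mathrm{TV}(\mu,q)=\frac12\|\mu-q\|_1$. For a nominal distribution $\mu_0$ with full support, the KL-sphere is $\mathcal S(\Gamma)=\{\mu: D_{KL}(\mu\|\mu_0)\le\Gamma\}$. By data processing, every event $E$ satisfies
$$D_{KL}(\mu\|\nu)\ge\mu(E)\log\frac1{\nu(E)}-h_b(\mu(E)).\tag{1}$$

## II. Preliminaries

In this section, we fix the setting and identify the quantity to be computed.

**Assumption 1.** The source and the reconstruction take values in the same alphabet $\mathcal X$, with $|\mathcal X|=n$. The distortion $\delta\ge0$ satisfies $\delta(x,x)=0$. The perception measure $d(\mu,q)\in[0,\infty]$ is jointly convex, lower semicontinuous, and zero exactly when $\mu=q$.

A pair $(X,Y)$ with marginals $\mu$ and $q$ is *feasible* if $\mathbb E\delta(X,Y)\le D$ and $d(\mu,q)\le P$. Thus $P=0$ is perfect realism, and $P=\infty$ removes the perception constraint. *Squared error* means that $\mathcal X$ is an explicitly listed set of rational vectors and $\delta(x,y)=\|x-y\|^2$. In that case, $W_2^2(\mu,q)$ is the minimum of $\mathbb E\delta$ over the couplings of $\mu$ and $q$.

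**Definition 1** *(Asymptotic achievability [1]).* A block code maps $X^N$ to a message $M$, and $M$ to $Y^N$, using common randomness $Z$ independent of $X^N$. A rate $R$ is *achievable* for a class $\mathcal S$ if one sequence of codes has the following property. For each i.i.d. source with marginal in $\mathcal S$ and all large $N$, every pair $(X_i,Y_i)$ is feasible and $H(M|Z)\le NR$.

**Definition 2** *(Robust RDPF).* Let $R_\mu$ be the minimum of $I(X;Y)$ over feasible pairs with $X\sim\mu$. Let $\mathcal L$ be the set of channels that give a feasible pair for every $\mu\in\mathcal S$. Define
$$R^*=\sup_{\mu\in\mathcal S}R_\mu,\qquad \bar R=\inf_{Q\in\mathcal L}\ \sup_{\mu\in\mathcal S}I(\mu,Q).$$

The function $\bar R$ is the one introduced in [1], and $R^*\le\bar R$. The function $R^*$ has Sakrison's form. Its operational meaning follows by applying the argument of [4] to each type class.

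**Lemma 1.** *For compact $\mathcal S$, the infimum of the achievable rates is $R^*$.*

*Proof:* See Appendix A.

**Remark 1.** Theorem 5 of [1] identifies the asymptotic rate of a finite class with $\bar R$. Its converse does not hold in general, because the per-letter channel induced by a block code can depend on the source. For example, let $\mathcal S$ consist of the two point masses and the uniform law on $\{0,1\}$, with Hamming distortion, $D=1$ and $P=0$. Then $\mathcal L$ contains only the identity, so $\bar R=1$, while $R^*=0$. We therefore treat the two functions separately.

From now on, $\mathcal S=\mathcal S(\Gamma)$.

## III. Tractable Cases of the Robust RDPF

We begin with the two extreme perception levels. Part (a) below is essentially contained in [7] and is included for comparison.

**Theorem 1.** *Given rational $\delta$, $\mu_0$, $\Gamma>0$, $D>0$ and $\epsilon>0$, the rate $R^*$ can be computed within $\epsilon$, in time polynomial in the input length and $1/\epsilon$, in each of the following cases:*

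*(a) $P=\infty$ and $\delta$ is arbitrary;*

*(b) $P=0$ and $\delta$ is squared error.*

*Proof:* See Appendix B.

In both cases, the objective becomes concave in the source once the multiplier of the distortion constraint is fixed. One might expect a second multiplier to handle the other values of $P$. The next section rules this out unless $\mathsf P=\mathsf{NP}$.

## IV. Inapproximability of the Robust RDPF

We first specify the perception levels that we cover for $f$-divergences.

**Definition 3** *(Intermediate level).* For an $f$-divergence $d$, let
$$p=\max\{t\in[0,1]: d\big((1,0),(1-t,t)\big)\le P\}.$$
The level $P$ is *intermediate* if $0<p<1$.

For total variation, $p=P$, so every $P\in(0,1)$ is intermediate, and $P\ge1$ imposes no constraint. For $d(\mu,q)=D_{KL}(\mu\|q)$, we have $p=1-2^{-P}$, so every $P\in(0,\infty)$ is intermediate.

**Theorem 2.** *Fix $\Gamma\in(0,\infty)$ and one of the following settings:*

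*(a) squared error, an $f$-divergence $d$, and an intermediate level $P$;*

*(b) squared error, $d=W_2^2$, and a level $P\in(0,\infty)$;*

*(c) $P=0$, with $\delta$ a metric given in the input.*

*There are constants $c,D>0$ such that, for every $\epsilon\in(0,c)$, it is NP-hard to distinguish*
$$R^*\ge c\log n\qquad\text{from}\qquad R^*\le\epsilon\log n.$$
*This holds even when $\mu_0$ is uniform and $R_{\mu_0}\le\epsilon\log n$.*

*Proof:* See Appendix C.

Since $c$ does not depend on $\epsilon$, approximation within any constant factor is NP-hard, and so is approximation within $(c/3)\log n$ bits. For squared error with $\mathrm{TV}$, $D_{KL}(\mu\|q)$ or $W_2^2$, Theorems 1 and 2 together classify every fixed pair $(\Gamma,P)$ with $0<\Gamma<\infty$. Part (c) shows that Theorem 1(b) does not extend to arbitrary metrics unless $\mathsf P=\mathsf{NP}$.

The following example shows where the hardness comes from.

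**Example 1.** Consider two large clusters of letters, $u$ and $v$, centered at positions 2 and 1 on a line, and a cheap reconstruction letter $o$ at position 0. A low-rate code describes only the cluster. An intermediate perception level lets it send some of the mass to $o$, but not all.

The assignments $\{u\to o,\ v\to v\}$ and $\{u\to v,\ v\to o\}$ have the same marginals. Their displacement costs are $4+0$ and $1+1$. The code therefore saves distortion whenever both clusters are present in the source.

We place one cluster at each vertex of a graph, so that this saving is available exactly along the edges. To prevent it, nature must concentrate on an independent set. Under perfect realism no net mass can move to $o$, and without a perception constraint all of it can. In both cases the exchange disappears.

**Remark 2** *(Certificates).* The algorithm of [1] checks its candidates against an explicit optimality condition. In the settings of Theorem 2, unless $\mathsf{NP}=\mathsf{coNP}$, the instances with $R^*\le\epsilon\log n$ do not all have short, efficiently checkable proofs that $R^*<c\log n$.

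**Remark 3** *(Two strengthenings).* A polynomial-time approximation within a factor $o(\log n/\log\log n)$ would solve 3SAT with $r$ clauses in time $2^{O(\sqrt r)}$. Also, in setting (a), the letters can be taken to be binary strings under Hamming distance, after rescaling $D$. Both claims are proved at the end of Appendix C.

## V. Case Study: The Min-Max Function

The function $\bar R$ is the minimum of a convex function over a convex set of channels. It is nevertheless hard to approximate, since the perception constraint must hold on the whole sphere.

**Theorem 3.** *Fix $\Gamma\in(0,\infty)$ and $P\in(0,1)$. Let $d=\mathrm{TV}$, $D=0$, and let $\mu_0$ be uniform. There is $c>0$ such that, given a symmetric $\{0,1\}$-valued distortion matrix, approximating $\bar R$ within $c\log n$ bits is NP-hard.*

*Proof:* See Appendix D.

**Remark 4** *(Scope).* The hardness results are asymptotic in $n$, and the constants $c$ obtained here are very small. Theorem 2(a) and (b) use growing dimension and the restriction of the reconstruction to $\mathcal X$. They do not cover divergences with $p=0$, such as $D_{KL}(q\|\mu)$. We also leave open whether Theorem 3 has an analogue for squared error.

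## Appendix A: Proof of Lemma 1

For the converse, every $\mu\in\mathcal S$ gives
$$H(M|Z)\ge I(X^N;Y^N)\ge\sum_i I(X_i;Y_i)\ge NR_\mu .$$

For achievability, we use the strong functional representation lemma [12]. It states that any pair $(X,Y)$ with mutual information $I$ can be realized with $Y$ a function of $(X,Z)$, where $Z$ is independent of $X$ and $H(Y|Z)\le I+\log(I+1)+4$.

Let $T$ be the type of $X^N$. For each type $t$, fix a channel $Q_t$ attaining $R_t$, and let $Y^N$ be the output of $Q_T^{\otimes N}$. Given $T=t$, the input is uniform on the type class, whatever $\mu$ is, and each $X_i$ has law $t$. Since the channel is memoryless, $I(X^N;Y^N|T=t)\le NR_t$.

Apply the lemma to each type, with independent common randomness, and set $M=(T,Y^N)$. Then
$$H(M|Z)\le N\,\mathbb ER_T+n\log(N+1)+\log(N\log n+1)+4 .$$
The law of $(X_i,Y_i)$ is a mixture of the feasible laws $t\otimes Q_t$, so it is feasible by convexity.

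The map $t\mapsto R_t$ is upper semicontinuous. Indeed, if $t_j\to\mu$, we can write $t_j=(1-\eta_j)\mu+\eta_j\nu_j$ with distributions $\nu_j$ and $\eta_j\to0$. Mix an optimal joint law for $\mu$ with the identity coupling of $\nu_j$. The result is feasible for $t_j$, and its mutual information tends to $R_\mu$.

Finally, $R_t\le\log n$, the class $\mathcal S$ is compact, and $T\to\mu$ in probability uniformly in $\mu$. Hence $\sup_{\mu\in\mathcal S}\mathbb ER_T\le R^*+o(1)$. ∎

## Appendix B: Proof of Theorem 1

Let $\Pi(\mu)$ be the set of joint laws with first marginal $\mu$ in case (a), and with both marginals $\mu$ in case (b). For $s\ge0$, define
$$F_s(\mu)=\min_{\Pi(\mu)}\ \{I(X;Y)+s\,\mathbb E\delta(X,Y)\}.$$
The choice $Y=X$ shows that $0\le F_s\le\log n$. It also has distortion $0<D$, so Lagrange duality gives
$$R^*=\sup_{s\ge0}\Big\{\sup_{\mu\in\mathcal S(\Gamma)}F_s(\mu)-sD\Big\}.$$
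Slopes above $(\log n)/D$ can be ignored. Since $F_s$ is nondecreasing in $s$, rounding $s$ up to a multiple of $\epsilon/(2D)$ loses at most $\epsilon/2$. It thus suffices to maximize $F_s$ within $\epsilon/2$ for $O(1+\epsilon^{-1}\log n)$ slopes.

*Concavity.* In case (a), $F_s$ is a minimum over channels of concave functions of $\mu$, so it is concave.

In case (b), we follow [11, Props. 3 and 4]. Put $K(x,y)=2^{-s\delta(x,y)}$ and, for nonnegative vectors $\nu$,
$$\Phi(\mu,\nu)=2\sum_x\mu(x)\log\frac{\nu(x)}{\mu(x)}+(1-\nu^{\mathsf T}K\nu)\log e .$$
For $\pi\in\Pi(\mu)$ and $\nu$ positive on the support of $\mu$, the inequality $\ln t\ge1-1/t$ gives
$$I(X;Y)+s\,\mathbb E\delta=\sum_{x,y}\pi(x,y)\log\frac{\pi(x,y)}{\nu(x)K(x,y)\nu(y)}+2\sum_x\mu(x)\log\frac{\nu(x)}{\mu(x)}\ \ge\ \Phi(\mu,\nu).$$

Since $\nu^{\mathsf T}K\nu\ge\|\nu\|^2$, the function $\Phi(\mu,\cdot)$ has a maximizer. It has the same support as $\mu$, and stationarity gives $\nu(x)(K\nu)(x)=\mu(x)$. Then $\pi(x,y)=\nu(x)K(x,y)\nu(y)$ belongs to $\Pi(\mu)$ and attains equality above. Thus $F_s(\mu)=\max_\nu\Phi(\mu,\nu)$. The Gaussian kernel $K$ is positive semidefinite, so $\Phi$ is jointly concave, and $F_s$ is concave.

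*Computation.* A linear function can be approximately maximized in polynomial time over a convex body given by a weak membership oracle, an inscribed ball and a circumscribed ball [13, Sec. 4.3]. Apply this, within its affine hull, to the closure of
$$\{(\mu,t):\mu\in\mathcal S(\Gamma),\ -1\le t\le F_s(\mu)\}.$$
This set is convex and bounded. It contains a ball around $(\mu_0,-1/2)$ whose radius has polynomial bit length, because $D_{KL}(\mu\|\mu_0)\le(\log e)\|\mu-\mu_0\|^2/\min_x\mu_0(x)$.

Weak membership requires only approximate evaluation of $D_{KL}(\mu\|\mu_0)$ and $F_s(\mu)$. The latter is the minimum of an explicit convex function over a rational polytope, which the ellipsoid method approximates in polynomial time. ∎

## Appendix C: Proof of Theorem 2

### A. The graph

Feige [14, Sec. 2.1] considers 3CNF formulas in which each clause has three distinct variables and each variable occurs five times. He shows that it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates a fixed positive fraction of the clauses.

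Form the usual graph on the literal occurrences, joining two if they share a clause or contradict each other. Its degrees lie between 2 and 6. Its independence number is the largest number of simultaneously satisfiable clauses. Color it properly with $0,\dots,6$, and take seven disjoint copies with cyclically shifted colors.

We obtain a graph $G$ on a set $V$ of $m$ vertices, with a proper coloring $\mathrm{col}$ whose classes have equal size. For an absolute constant $\xi\in(0,1/3)$, it is NP-hard to distinguish the following cases:

- **YES:** some independent set $J$ contains exactly one third of each color class.
- **NO:** $\alpha(G)\le(1/3-\xi)m$.

By taking further copies, we may assume that $m$ exceeds any given constant.

For $u\in V$, pad the edge-incidence vector of $u$ with private coordinates so that it has exactly six ones. Multiply it by $7^{\mathrm{col}(u)}$ and call the result $\phi_u$. Add an isolated vertex $0\notin V$ with $\phi_0=0$. Define
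$$a_u=\|\phi_u\|^2,\qquad A=6\cdot49^6,$$
$$g(u,v)=2\langle\phi_u,\phi_v\rangle-2a_v=a_u-a_v-\|\phi_u-\phi_v\|^2 .$$
For $u\in V$, we have $a_u=6\cdot49^{\mathrm{col}(u)}\in[6,A]$. Orient each edge from its higher color to its lower color. Then
$$g(u,u)=0,\qquad g\le A,\qquad g(u,v)\le0\ \text{ if $u,v$ are not adjacent},\qquad g(u,v)\ge2\ \text{ if }u\to v.\tag{2}$$
The last inequality holds because $\langle\phi_u,\phi_v\rangle=7^{\mathrm{col}(u)+\mathrm{col}(v)}\ge7\cdot49^{\mathrm{col}(v)}$.

### B. The alphabet and the sources in the sphere

We will choose a positive integer $B$ and a rational $\eta=\eta_1/\eta_2\in(0,1)$, with $\eta_1,\eta_2$ positive integers. For a large integer $L$, put $n_0=\eta_22^{BA}mL$. The alphabet consists of one letter $o$ and disjoint clusters $C_u$, $u\in V\cup\{0\}$, of sizes
$$|C_0|=n_0-1,\qquad |C_u|=n_0\,\frac{\eta}{m}\,2^{-Ba_u}\quad(u\in V).$$
Large uniform blocks of different sizes also underlie Ahlswede's example [6]. Every cluster has at least $L$ letters, and $n=n_0\Lambda$, where
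$$\Lambda=1+\frac\eta7\sum_{j=0}^62^{-6B\cdot49^j}.$$
Let $\mu_0$ be uniform. Set $a(x)=a_u$ on $C_u$, and $a(o)=0$.

For a source $\mu$, let $\mathrm{mat}(\mu)$ be its fractional matching number. This is the maximum of $\sum_ez_e$ over edge weights $z_e\ge0$ with $\sum_{e\ni u}z_e\le\mu(C_u)$ for all $u\in V$.

**Lemma 2.** *Fix $\Gamma,\sigma>0$. There are constants $B,\eta,b,\gamma>0$, independent of $G$, such that the following holds whenever $L$ exceeds a constant.*

*(i) In the YES case, some $\mu^*\in\mathcal S(\Gamma)$ has support $\mathcal T=\bigcup_{u\in J\cup\{0\}}C_u$, has all atoms at most $1/L$, and satisfies $\mathbb E_{\mu^*}a=b+\gamma$.*

*(ii) In the NO case, every $\mu\in\mathcal S(\Gamma)$ satisfies*
$$\mathbb E_\mu a-\sigma\,\mathrm{mat}(\mu)\le b.\tag{3}$$

*(iii) In both cases, $\mu_0$ satisfies (3).*

*Proof:* Choose $B$ so large that
$$B>\Gamma+1,\qquad 2^{-B\sigma/2}\le\xi/2,\qquad BA\,2^{-6B}\le\Gamma .$$
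Let $\bar a\ge6$ be the average of $a_u$ over $V$, which is an absolute constant. As functions of $\eta$, define
$$\psi=\log\Lambda+\frac{B\bar a\eta}{3+\eta}-\log\Big(1+\frac\eta3\Big),$$
$$b=\frac1B\Big[\Gamma-\log\Lambda+\log\Big(1+\frac\eta3-\frac{\eta\xi}2\Big)\Big],\qquad\gamma=\frac{\bar a\eta}{3+\eta}-b .$$
The function $\psi$ is continuous, with $\psi(0)=0$ and $\psi(1)\ge3B/2-1>\Gamma$. Let $\eta_*\in(0,1)$ be the smallest solution of $\psi=\Gamma$. The quantity
$$B\gamma=\psi-\Gamma+\log\frac{1+\eta/3}{1+\eta/3-\eta\xi/2}$$
is positive at $\eta_*$. We can therefore fix a rational $\eta$ slightly below $\eta_*$ with $\psi<\Gamma$ and $\gamma>0$.

For a source $\mu$, let $\bar\mu$ be the law of its cluster label, counting $o$ with $C_0$. Put $w_0=1$ and $w_u=\eta/m$ for $u\in V$. Then $\bar\mu_0(u)=w_u2^{-Ba_u}/\Lambda$, so
$$D_{KL}(\bar\mu\|\bar\mu_0)=\log\Lambda+B\,\mathbb E_\mu a-\sum_u\bar\mu(u)\log\frac{w_u}{\bar\mu(u)}.\tag{4}$$

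(i) Let $\mu^*$ spread mass $w_u/(1+\eta/3)$ uniformly over $C_u$, for each $u\in J\cup\{0\}$. Its atoms are at most $1/L$. Since $J$ is balanced across colors, $\mathbb E_{\mu^*}a=\bar a\eta/(3+\eta)=b+\gamma$. By (4) and the chain rule,
$$D_{KL}(\mu^*\|\mu_0)\le\psi+\log\frac{n_0}{n_0-1},$$
which is at most $\Gamma$ for large $L$.

(ii) Take a maximum fractional matching, and let $U\subseteq V$ be the set of vertices whose constraints are tight. Every edge meets $U$, since otherwise its weight could be increased. Hence $V\setminus U$ is independent. Also $\bar\mu(U)\le2\,\mathrm{mat}(\mu)$. By data processing, (4) is at most $\Gamma$. Jensen's inequality now gives
$$\begin{aligned}B\big(\mathbb E_\mu a-\sigma\,\mathrm{mat}(\mu)\big)&\le\Gamma-\log\Lambda+\sum_u\bar\mu(u)\log\frac{w_u\,2^{-(B\sigma/2)\mathbb 1\{u\in U\}}}{\bar\mu(u)}\\&\le\Gamma-\log\Lambda+\log\Big(1+\eta\Big(\frac13-\xi\Big)+\frac{\eta\xi}2\Big)=Bb .\end{aligned}$$

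(iii) We have $\Lambda\le1+\eta/6\le1+\eta/3-\eta\xi/2$. Hence $b\ge\Gamma/B\ge A2^{-6B}\ge\mathbb E_{\mu_0}a$. ∎

### C. The Euclidean embedding

Let $k_u=A$ in setting (a), and $k_u=2a_u+2A$ in setting (b). Represent $x\in C_u$ by $\phi_u$, followed by ones in $k_u+a_u+A$ coordinates private to $x$. Represent $o$ by ones in $A$ private coordinates. All other entries are zero.

Put $\ell_u=2a_u+k_u+2A$. For distinct $x\in C_u$ and $y\in C_v$, expanding the squares gives
$$\delta(x,o)=\ell_u,\qquad\delta(x,y)=\ell_u+k_v-g(u,v).\tag{5}$$
Regard $\ell$ and $k$ as functions of letters, with $\ell(o)=k(o)=0$. Note that $\ell\le8A$ and $k\le4A$. Since $k_v\ge A$, (2) and (5) imply
$$\delta(x,y)\ge\ell(x)\quad\text{for all }x\ne y.\tag{6}$$
In the YES case, they also imply
$$\delta(x,y)\ge\ell(x)+k(y)\quad\text{for all distinct }x,y\in\mathcal T.\tag{7}$$

The next lemma carries out the exchange of Example 1 along a matching.

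**Lemma 3.** *Let $0<\theta\le p\le1-\theta$. For every $\mu$, there is a pair with $X\sim\mu$ and $Y\sim(1-p)\mu+p\mathbf 1_o$ such that $I(X;Y)\le\log(m+2)$ and*
$$\mathbb E\delta(X,Y)\le\mathbb E_\mu\ell+(1-p)\mathbb E_\mu k-2\theta\,\mathrm{mat}(\mu).$$

*Proof:* Take a maximum fractional matching $z$. Let $z^{\rm in}_u$ and $z^{\rm out}_u$ be its total weights on the edges entering and leaving $u$. Give $o$ its own label. Define a law on pairs of labels by
$$\begin{aligned}\pi(u,v)&=\theta z_{uv}\quad(u\to v),&\qquad\pi(u,u)&=(1-p)\mu(C_u)-\theta z_u^{\rm in},\\ \pi(o,o)&=\mu(o),&\pi(u,o)&=p\mu(C_u)-\theta z_u^{\rm out}+\theta z_u^{\rm in},\end{aligned}$$
with all other entries zero.

The entries are nonnegative because $z_u^{\rm in}+z_u^{\rm out}\le\mu(C_u)$. Row $u$ sums to $\mu(C_u)$, column $u$ sums to $(1-p)\mu(C_u)$, and column $o$ sums to $p+(1-p)\mu(o)$.

Given the two labels, draw $X$ and $Y$ independently from $\mu$ conditioned on the respective labels. The marginals are as stated. There are $m+2$ labels, so $I(X;Y)\le\log(m+2)$.

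By (2) and (5), we have $\delta(X,Y)\le\ell(X)+k(Y)$ almost surely. This bound improves by 2 when the labels form an oriented edge, which happens with probability $\theta\,\mathrm{mat}(\mu)$. ∎

### D. The three settings

In each setting, we choose $\sigma$ and a constant $D_0>0$, and prove two claims.

- **Upper claim:** every $\mu\in\mathcal S(\Gamma)$ satisfying (3) has a pair that meets the perception constraint, with $\mathbb E\delta\le D_0$ and $I(X;Y)\le\log(m+2)$.
- **Lower claim:** in the YES case, every pair with $X\sim\mu^*$ that meets the perception constraint satisfies
$$\mathbb E\delta(X,Y)\ge D_0+2\gamma-12A\Pr(X=Y).\tag{8}$$

*Setting (a).* Let $p$ be as in Definition 3. Put $\sigma=\theta=\min(p,1-p)$ and $D_0=(4-p)A+2b$. Here $\ell_u=2a_u+3A$.

Apply data processing to the binary-input channel with rows $\mu$ and $\mathbf 1_o$. This gives $d(\mu,(1-p)\mu+p\mathbf 1_o)\le P$. The pair of Lemma 3 has distortion at most
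$$(4-p)A+2\big(\mathbb E_\mu a-\theta\,\mathrm{mat}(\mu)\big)\le D_0,$$
which proves the upper claim.

For the lower claim, data processing through the indicator of $\mathcal T$ gives $\Pr(Y\in\mathcal T)\ge1-p$. By (6) and (7), all $x\in\mathcal T$ and $y\in\mathcal X$ satisfy
$$\delta(x,y)\ge\ell(x)+A\,\mathbb 1\{y\in\mathcal T\}-12A\,\mathbb 1\{x=y\}.$$
Taking expectations and using $\mathbb E_{\mu^*}a=b+\gamma$ gives (8).

*Setting (b).* Multiplying all vectors by a rational $\lambda>0$ multiplies both $\delta$ and $W_2^2$ by $\lambda^2$. It therefore suffices to treat $P\in[A,2A]$. Put $\theta=1/8$, $\sigma=1/24$ and $D_0=6A-P/2+6b$. Here $\ell_u=4a_u+4A=2k_u$.

For $\mu\in\mathcal S(\Gamma)$ and large $n$, (1) gives $\mu(o)\le(\Gamma+1)/\log n\le1/4$. Thus $\mathbb E_\mu\ell\in[3A,8A]$, and $p=P/\mathbb E_\mu\ell$ lies in $[1/8,2/3]$. Moving each letter to $o$ with probability $p$ shows that
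$$W_2^2\big(\mu,(1-p)\mu+p\mathbf 1_o\big)\le p\,\mathbb E_\mu\ell=P .$$
The pair of Lemma 3 has distortion at most
$$\tfrac32\mathbb E_\mu\ell-\tfrac P2-\tfrac14\mathrm{mat}(\mu)\le6A-\tfrac P2+6\big(\mathbb E_\mu a-\sigma\,\mathrm{mat}(\mu)\big)\le D_0,$$
which proves the upper claim.

For the lower claim, adjoin to $(X,Y)$ a variable $X'\sim\mu^*$ with $\mathbb E\delta(X',Y)\le P$. For all $x,x'\in\mathcal T$ and $y\in\mathcal X$,
$$\delta(x,y)+\tfrac12\delta(x',y)\ge\ell(x)+k(x')-12A\,\mathbb 1\{x=y\}.$$
Indeed, if $y=x$, the right side is nonpositive. If $y=x'\ne x$, this is (7). Otherwise, apply (6) to both terms and use $\ell=2k$. Taking expectations gives
$$\mathbb E\delta(X,Y)+\tfrac P2\ge6A+6(b+\gamma)-12A\Pr(X=Y),$$
which implies (8).

*Setting (c).* In place of the Euclidean embedding, define, for $x\ne y$,
$$\delta(x,y)=2+a(x)+a(y)-\mathbb 1\{x,y\text{ lie in adjacent clusters}\}.$$
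This is a metric: for distinct letters, $\delta(x,y)+\delta(y,x')\ge2+a(x)+a(x')\ge\delta(x,x')$. Put $\sigma=1$ and $D_0=2+2b$.

For the upper claim, take a maximum fractional matching $z$. Set $\pi(u,v)=\pi(v,u)=z_{uv}$ on edges, and put the remaining mass of each label on the diagonal. Draw the letters as in Lemma 3. Both marginals are $\mu$, the mutual information is at most $\log(m+2)$, and
$$\mathbb E\delta\le2+2\mathbb E_\mu a-2\,\mathrm{mat}(\mu)\le D_0 .$$

For the lower claim, perfect realism forces $Y\sim\mu^*$. On $\mathcal T\times\mathcal T$, we have $\delta(x,y)\ge2+a(x)+a(y)-12A\,\mathbb 1\{x=y\}$, and (8) follows.

### E. The gap

Fix a rational $D\in[D_0,D_0+\gamma]$. By Lemma 2 and the upper claim, $R_{\mu_0}\le\log(m+2)$ in both cases, and
$$R^*\le\log(m+2)\quad\text{in the NO case}.\tag{9}$$

In the YES case, (8) shows that every feasible pair with $X\sim\mu^*$ has $\Pr(X=Y)\ge\gamma/(12A)$. Under the product of the marginals, this event has probability at most $1/L$. By (1),
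$$R^*\ge\frac\gamma{12A}\log L-1\quad\text{in the YES case}.\tag{10}$$

Take $L=m^j$ for a fixed integer $j\ge\max(2,2/\epsilon)$. All other constants depend only on the fixed setting, so $n=\Theta(m^{j+1})$ and the instance is constructed in polynomial time. For large $m$, the bound (9) is at most $\epsilon\log n$, and (10) is at least $c\log n$ with $c=\gamma/(24A)$. ∎

### F. The claims of Remark 3

A 3SAT formula with $r$ clauses gives $m=r^{O(1)}$. Take $L=2^{\lceil\sqrt r\rceil}$. The instance then has size $2^{O(\sqrt r)}$, and the ratio of (10) to (9) is $\Omega(\log n/\log\log n)$. This proves the first claim.

For the second, identify the letters with distinct elements of the smallest field $\mathbb F$ of characteristic 7 with $|\mathbb F|\ge\max(n,7^6)$. Put $\kappa=|\mathbb F|/7^6$. For each integer $0\le t\le7^6$, fix a subset $E_t\subseteq\mathbb F$ of size $\kappa t$.

If letter $x$ has value $t$ in one of the coordinates used by the vectors $\phi_u$, replace that coordinate by the bits $\mathbb 1\{\beta x+\beta'\in E_t\}$, indexed by $(\beta,\beta')\in\mathbb F^2$. By pairwise independence, distinct letters with values $t$ and $t'$ differ in exactly
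$$\kappa^2\big[(t-t')^2+t(7^6-t)+t'(7^6-t')\big]$$
of these bits.

For each letter, the terms $t(7^6-t)$ sum to an integer at most $A$. Reduce its number of private ones by this sum, and repeat each remaining private coordinate $\kappa^2$ times. The Hamming distance between the resulting strings is $\kappa^2\delta$. ∎

## Appendix D: Proof of Theorem 3

*The graph.* Put $\beta=2^{-\Gamma}$. We first move the threshold $1/3$ of Appendix C to $\beta$. No change is needed if $\beta=1/3$. Otherwise, fix a star with independence ratio $h>\beta$ if $\beta>1/3$, or a clique with independence ratio $h<\beta$ if $\beta<1/3$.

Form a disjoint union in which copies of $G$ hold a rational fraction $\omega>0$ of the vertices, and copies of the fixed graph hold the rest. Its independence ratio is $\omega/3+(1-\omega)h$ in the YES case, and is smaller by at least $\omega\xi$ in the NO case. By continuity, we can fix $\omega$ so that the first value lies in $[\beta,\beta+\omega\xi/2]$.

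Rename this graph $G$, with vertex set $V$ and $m=|V|$. Its degrees lie between 1 and a constant $\Delta$. For a constant $\xi'>0$, it is NP-hard to distinguish $\alpha(G)\ge\beta m$ from $\alpha(G)\le(\beta-\xi')m$.

Let $\mathcal X$ be the disjoint union of clusters $C_u$, $u\in V$, each of size $L$, so that $n=mL$. Set $\delta(x,y)=0$ if $x=y$ or their clusters are adjacent, and $\delta(x,y)=1$ otherwise.

*YES case.* Let $\mu$ be uniform on the clusters of an independent set of size at least $\beta m$. Then $\mu\in\mathcal S(\Gamma)$. At zero distortion, $Y$ can lie in the support of $\mu$ only if $Y=X$. The perception constraint therefore forces $\Pr(Y=X)\ge1-P$. As in (10),
$$\bar R\ge(1-P)\log L-1\ge(1-P)\log n-\log m-1.\tag{11}$$

*NO case.* Let $Q'$ send each letter to a uniform letter of a uniformly chosen adjacent cluster. We claim that there is a constant $\zeta>0$ with
$$\mathrm{TV}(\mu,\mu Q')\le1-\zeta\quad\text{for all }\mu\in\mathcal S(\Gamma).\tag{12}$$

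For a small constant $\tau>0$, define
$$E=\{x:\mu(x)\ge\tau/n\},\qquad U=\{u:|E\cap C_u|\ge\tau L\},\qquad C_U=\bigcup_{u\in U}C_u .$$
We have $\mu(E^c)\le\tau$ and $\mu_0(E\setminus C_U)\le\tau$. By (1),
$$\mu(C_U)\ge1-\tau',\qquad\text{where }\tau'=\tau+\frac{\Gamma+1}{\log(1/\tau)} .$$
Apply (1) again, now to $C_U$. For sufficiently small $\tau$, depending only on $\Gamma$ and $\xi'$, this gives
$$\frac{|U|}m\ge2^{-(\Gamma+h_b(\tau'))/(1-\tau')}\ge\beta-\frac{\xi'}2 .$$

The vertices of $U$ with no neighbor in $U$ form an independent set. Hence at least $\xi'm/2$ vertices $v\in U$ have a neighbor $u\in U$. For such $v$ and each $y\in E\cap C_v$,
$$\mu(y)\ge\frac\tau n,\qquad(\mu Q')(y)\ge\frac{\mu(C_u)}{\Delta L}\ge\frac{\tau^2}{\Delta n}.$$
Summing over these letters gives
$$1-\mathrm{TV}(\mu,\mu Q')=\sum_y\min\{\mu(y),(\mu Q')(y)\}\ge\frac{\xi'\tau^3}{2\Delta},$$
which proves (12).

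Decrease $\zeta$ so that $\zeta<1-P$. Let $Q$ apply $Q'$ with probability $\rho=P/(1-\zeta)$ and copy its input otherwise. It has zero distortion, and $\mathrm{TV}(\mu,\mu Q)=\rho\,\mathrm{TV}(\mu,\mu Q')\le P$ throughout the sphere. Thus $Q\in\mathcal L$.

Since $Q'$ depends only on the input cluster, $I(\mu,Q')\le\log m$. Convexity of mutual information in the channel gives
$$\bar R\le(1-\rho)\log n+\log m\le(1-P-P\zeta)\log n+\log m.\tag{13}$$

*The gap.* Take $L=m^j$ for a sufficiently large constant $j$. The bounds (11) and (13) then differ by at least $\frac34P\zeta\log n$. An approximation within $c\log n$, with $c=P\zeta/3$, distinguishes the two cases. ∎
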